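# The Price of Dropping Weight Sharing in Deep ReLU Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convolutional layer extracts one feature at $k$ positions with the parameters of a single copy. A net without weight sharing is usually charged $k$ times as many. We determine how much of this factor is necessary for $r$-smooth features of $d$ variables. Let $\varepsilon$ be the accuracy, $N=\varepsilon^{-d/r}$ and $\gamma>0$. At a sufficiently large constant depth, $k\le N^{1-\gamma}$ copies cost $\Theta(N/\log N)$ nonzero parameters, as one copy does. At unrestricted depth the answer depends on the norm. Uniform approximation of $k\le N$ copies costs $\sqrt{kN}\,N^{o(1)}$ parameters. In $L^p$ with $p<\infty$, the cost is $\Theta(\sqrt N)$ for all $k\le N^{1/2-\gamma}$, again that of one copy. We also obtain the sharp exponents at every intermediate depth. As an application, least squares over sparse nets of bounded depth attains the minimax rate for hierarchical pooling models, although the number of patches grows polynomially with the sample size and their locations are unknown.

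## 1. Introduction

Many learning tasks require the same feature to be extracted many times. A detector is moved over the patches of an image, and one embedding is applied to every element of a set. Convolutional architectures build this repetition into the model by tying the weights of the copies. Their number of free parameters then does not depend on the number $k$ of positions.

Theory for nets without sharing treats each occurrence of a feature separately. The bounds for compositional functions in [1] add up the costs of the constituent functions, and the construction in [2] gives each constituent its own subnet. For hierarchical max-pooling models, [3] proved a risk bound for convolutional nets that is logarithmic in the image size. It contrasted this with the linear dependence known for fully connected nets.

These comparisons are between upper bounds. They do not show that a net without sharing must contain $k$ copies of anything. Three problems remain: 1) how many parameters such a net needs to extract one feature at $k$ positions; 2) which depth it should use; 3) whether it loses anything in generalization.

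For Boolean circuits, the first problem is known as mass production, and savings have been known since [4], [5]. Two properties of ReLU nets prevent a transfer of those results. First, a deep net stores $N$ bits in as few as $\sqrt N$ weights, but reading one bit then uses a constant fraction of the net. It is unclear whether this work can be shared. Second, a ReLU net is continuous, so it cannot round all real inputs to valid addresses. Once the positions share a memory, an invalid address at one position may corrupt the answers at the others.

We settle the first two problems at the level of exponents, and up to constant factors in wide ranges. We answer the third for polynomially many positions. There are three findings.

- At bounded depth, dropping weight sharing costs only a constant factor, for nearly as many positions as the net has parameters.
- For very deep nets, the cost is a factor of about $\sqrt k$ in the uniform norm, but still a constant in $L^p$. These norms have the same complexity for one copy and are polynomially separated for many.
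- Empirical risk minimization (ERM) over sparse nets achieves the optimal learning rate without being told that, or where, a feature repeats.

Section 2 fixes the model and reviews earlier work. Sections 3 and 4 treat uniform and $L^p$ approximation. Section 5 concerns generalization, and Section 6 concludes. The proofs are in the appendices.

## 2. Repeated Features and Their Cost

Let $\sigma(t)=\max\{t,0\}$ act componentwise. A ReLU net of *depth* $L\ge1$ is a map
$$F=A_L\circ\sigma\circ A_{L-1}\circ\cdots\circ\sigma\circ A_0$$
with affine $A_0,\dots,A_L$. Its *size* is the number of its nonzero weights and biases. Equal entries are counted separately, so no sharing is allowed.

### 2.1 The cost of $k$ copies

Write $\mathbb I=[0,1]$ and $r=s+v$, with $s\in\mathbb N_0$ and $0<v\le1$.

**Definition 1.** The class $\mathrm{Lip}^r$ consists of the functions $g:\mathbb I^d\to\mathbb R$ whose partial derivatives of order at most $s$ are bounded by $1$, and whose partial derivatives of order $s$ are $v$-Hölder with constant $1$.

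**Definition 2.** For $1\le p\le\infty$ and $L\in\mathbb N\cup\{\infty\}$, let $S_k^p(\varepsilon,L)$ be the least $W$ with the following property. For every $g\in\mathrm{Lip}^r$, some net $F:\mathbb R^{dk}\to\mathbb R^k$ of depth at most $L$ and size at most $W$ satisfies
$$\Big\|\max_{1\le t\le k}\big|F_t(x_1,\dots,x_k)-g(x_t)\big|\Big\|_{L^p(\mathbb I^{dk})}\le\varepsilon .\tag{1}$$

Tying $k$ copies of an optimal net uses $S_1^p$ free parameters. Untying them gives $S_k^p\lesssim kS_1^\infty$. The ratio $S_k^p/S_1^p$ therefore measures what sharing across positions saves.

### 2.2 What is known for one copy

Put $N=\varepsilon^{-d/r}$, the order of the $\varepsilon$-entropy of $\mathrm{Lip}^r$ [6], and
$$\Phi_L(N)=\frac{N}{\Lambda\log(2N/\Lambda^2)},\qquad \Lambda=\min\{L,\sqrt N\}.$$
Thus $\Phi_L(N)\asymp N/(L\log N)$ for $L\le N^{1/2-\gamma}$, and $\Phi_L(N)\asymp\sqrt N$ for $L\ge\sqrt N$. Constructions based on bit extraction [7] were developed in [8]–[11]. The width–depth estimate of Nagler [12, Theorem 3.1] gives $S_1^\infty(\varepsilon,L)\lesssim\Phi_L(N)$ for all $r$ and $d$, once $L$ exceeds a constant.

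We use two tools from this literature. The first is a product gate whose depth does not depend on the accuracy. The two-factor gate is [13, Lemma A.3], and its iteration is [14, Lemma 4]. For a fixed number of factors, untying the weights in [14] changes only the constant.

**Lemma 1.** Fix $\theta>0$ and $j\in\mathbb N$. For $0<\eta<1/2$, the product of $j$ numbers in $[-1,1]$ is approximated uniformly within $\eta$ by a net of depth $O(1)$ and size $O(\eta^{-\theta})$, with parameters bounded by $\eta^{-O(1)}$.

The second consists of the two upper bounds of [15] for ReLU nets.

**Lemma 2.** The sign functions of a scalar ReLU architecture with depth $L$, at most $W\ge2$ parameters and $O(W)$ neurons have VC dimension $O(W\min\{L\log W,\,W\})$.

### 2.3 What is known for many copies

Uhlig [4] computed $2^{o(n/\log n)}$ copies of any $n$-variable Boolean function at the worst-case cost of one; see also Paul [5]. The closest result to ours is due to Holmgren and Rothblum [16]. They select $k$ out of $N$ bits with a circuit of size $O(N+k\log^3N)$ and depth $O(\log(N+k))$.

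Simulating this circuit gives a ReLU net for Boolean addresses. Its size is at least of order $N$, which exceeds $\Phi_L(N)$ by a factor between $\log N$ and $\sqrt N$. Table 1 compares our bounds with copying the best single-copy net.

**Table 1.** Size needed for $k$ copies. The depth is at least a constant depending on $d,r,\gamma$.

| Norm | Depth | Range of $k$ | Copying | This paper |
|---|---|---|---|---|
| $L^\infty$ | $L$ | $kL^2\le N^{1-\gamma}$ | $kN/(L\log N)$ | $\Theta(N/(L\log N))$ |
| $L^\infty$ | unrestricted | $k\le N$ | $k\sqrt N$ | $\sqrt{kN}\,N^{o(1)}$ |
| $L^p$ | $L\le N^{1/2-\gamma}$ | $kL\le N^{1-\gamma}$ | $kN/(L\log N)$ | $\Theta(N/(L\log N))$ |
| $L^p$ | unrestricted | $k\le N^{1/2-\gamma}$ | $k\sqrt N$ | $\Theta(\sqrt N)$ |

## 3. Depth Selection for Uniform Extraction

### 3.1 A memory gate

A smooth function is described by a table of $O(N)$ bits, and one evaluation reads $O(\log N)$ of them. The remaining arithmetic is cheap by Lemma 1. The task is therefore to store the table once and serve many requests.

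To respect continuity, each request carries an amplitude $w$, which can fade to zero while the address changes. The next proposition, proved in Appendix B, answers all requests exactly, whatever their amplitudes.

**Proposition 1.** For every $\theta>0$ there is a constant $C$ with the following property. Let $N\ge C$, $k\le N^2$ and $L\le N$ be positive integers, and let $T:\{0,\dots,N-1\}\to\{0,1\}$. Then a net of depth at most $CL$ and size at most
$$C\Big(\frac{N}{L\log N}+kLN^\theta\Big)$$
maps $(w_t,w_ta_t)_{t\le k}$ to $(w_tT(a_t))_{t\le k}$, for all $w_t\in[0,1]$ and $a_t\in\{0,\dots,N-1\}$. If $L=1$, its parameters are bounded by $N^C$.

### 3.2 The cost in the uniform norm

We return to $N=\varepsilon^{-d/r}$.

**Theorem 1.** Let $\theta>0$. There are positive constants $c,C,L_0,\varepsilon_0$, depending only on $d,r,\theta$, such that the following holds for $\varepsilon\le\varepsilon_0$ and $1\le k\le N$. For $L_0\le L\le\infty$,
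$$S_k^\infty(\varepsilon,L)\le C\Big(\frac N{L\log N}+\min\{kL,\sqrt{kN}\}\,N^\theta\Big).\tag{2}$$
For $1\le L\le\infty$,
$$S_k^\infty(\varepsilon,L)\ge c\Big(\frac N{L\log N}+\sqrt{\frac{kN}{\log N}}+k\,\varepsilon^{-1/(2L)}\Big).\tag{3}$$

The two bounds are proved in Appendices C and D. The first term is the cost of storage, and it is paid once. The middle term of (3) arises because every hidden layer must have at least $k$ neurons. The last term shows that arithmetic is paid for at every position.

**Corollary 1.** For each $\gamma>0$ there is $L_0$ such that, as $\varepsilon\to0$,
$$S_k^\infty(\varepsilon,L)\asymp S_1^\infty(\varepsilon,L)\asymp\frac N{L\log N}$$
whenever $L\ge L_0$ and $kL^2\le N^{1-\gamma}$. Moreover, $S_k^\infty(\varepsilon,\infty)=\sqrt{kN}\,N^{o(1)}$ uniformly in $k\le N$.

Thus depth helps until it reaches about $\sqrt{N/k}$, and gives no further polynomial gain. The constant $L_0$ must depend on $\gamma$. Indeed, if $k\asymp N^{1-\gamma}$ and the size is $O(N)$ at a fixed depth $L$, then (3) forces $L\ge r/(2d\gamma)$.

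## 4. Depth Selection for Extraction in $L^p$

The net of Proposition 1 runs a separate deep extraction for each request. When all amplitudes are $0$ or $1$, the extraction can be shared as well. We encode each stored word by its residues modulo many primes. One linear combination of words then contains the answers to many unrelated requests, and it has only a constant times the length of one word.

**Proposition 2.** For every $\theta>0$ there is a constant $C$ with the following property. Let $N\ge C$, $k\le N^2$ and $L\le\sqrt N$ be positive integers, and let $T:\{0,\dots,N-1\}\to\{0,1\}$. Then a net of depth at most $CL$ and size at most $C(\Phi_L(N)+kN^\theta)$ maps every tuple of addresses $(a_t)_{t\le k}$ to $(T(a_t))_{t\le k}$.

The proof is in Appendix B. Valid addresses can be computed outside a set of arbitrarily small measure, which leads to the next theorem.

**Theorem 2.** Let $1\le p<\infty$ and $\theta>0$. There are positive constants $c,C,L_0,\varepsilon_0$, depending only on $d,r,\theta$, such that for $\varepsilon\le\varepsilon_0$, $1\le k\le N$ and $L_0\le L\le\infty$,
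$$c\Big(\frac N{L\log N}+\sqrt N+k\Big)\le S_k^p(\varepsilon,L)\le C\big(\Phi_L(N)+kN^\theta\big).\tag{4}$$
The upper bound remains true if Lebesgue measure in (1) is replaced by any Borel probability measure on $\mathbb I^{dk}$.

The proof is in Appendices C and D. At every depth, the upper bound is the best known cost of one copy plus $N^\theta$ per position. No independence between positions is needed, so the patches may overlap.

**Corollary 2.** Let $p<\infty$. If $k\le N^{1/2-\gamma}$, then $S_k^p(\varepsilon,\infty)\asymp\sqrt N$. If $k=\lfloor N^\kappa\rfloor$ and $L=\lfloor N^\lambda\rfloor$, with $0\le\kappa\le1$ and $\lambda>0$, then
$$\lim_{\varepsilon\to0}\frac{\log S_k^\infty}{\log N}=\max\Big\{1-\lambda,\frac{1+\kappa}2\Big\},\qquad
\lim_{\varepsilon\to0}\frac{\log S_k^p}{\log N}=\max\Big\{1-\lambda,\frac12,\kappa\Big\}.$$

For example, take $k\asymp\sqrt N$ and unrestricted depth. Copying gives exponent $1$. The true exponents are $3/4$ in the uniform norm and $1/2$ in $L^p$.

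## 5. Generalization Without Weight Sharing

Let $(x_i,y_i)_{i=1}^n$ be independent samples from a distribution $\rho$ on $\mathbb I^D\times[-1,1]$. Write $f_\rho$ for the regression function and $\mathcal E(f)=\int(f(x)-y)^2d\rho$.

**Assumption 1.** Fix $r\ge1$, $c_0\geq1$ and $d,J\in\mathbb N$. There are functions $g_1,\dots,g_J:\mathbb I^d\to\mathbb I$ in $c_0\mathrm{Lip}^r$, and vectors $h^0=x,h^1,\dots,h^{J'}$ with $J'\le J$, each having at most $k$ coordinates. Every coordinate of $h^j$ is one of $g_1,\dots,g_J$ applied to $d$ fixed coordinates of $h^{j-1}$. The value $f_\rho(x)$ is the maximum or the mean of the coordinates of $h^{J'}$.

For $d=4$ this includes the hierarchical max-pooling models of fixed level in [3]. The learner knows neither the functions nor the coordinates to which they are applied.

Let $\mathcal H_{L,W,R}$ consist of the scalar nets of depth at most $L$, size at most $W$ and parameters bounded by $R$, with outputs truncated to $[-1,1]$. Let $\hat f$ minimize the empirical squared loss over this class.

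**Theorem 3.** Let $0<\gamma<1$ and $N=n^{d/(2r+d)}$. There are constants $L,C_1,C_2$, depending only on $d,r,c_0,J,\gamma$, with the following property. Take $W=\lceil C_1N/\log N\rceil$ and $R=N^{C_1}$. If $n\ge C_2$ and Assumption 1 holds with $k\le N^{1-\gamma}$, then for $0<\delta<1$, with probability at least $1-\delta$,
$$\mathcal E(\hat f)-\mathcal E(f_\rho)\le C_2\,n^{-\frac{2r}{2r+d}}\log\frac2\delta .$$

The proof is in Appendix E. The rate is optimal already for one feature at one known position [17]. For $k=1$, a rate without logarithms was obtained in [12]. The new point is the absence of $k$: with one subnet per position, the same analysis gives $(k/n)^{2r/(2r+d)}$.

The sample-complexity separations in [18], [19] concern equivariant training algorithms on fixed architectures. They do not conflict with Theorem 3, where ERM also selects the connections.

## 6. Conclusion

The factor $k$ that comes from copying a subnet is not the true price of dropping weight sharing. In the ranges of Table 1, the price is a constant at bounded depth. At unrestricted depth it is about $\sqrt k$ for uniform accuracy and a constant for accuracy in $L^p$.

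The results concern sparse nets and exact ERM, and say nothing about gradient descent. The deep constructions use weights of large magnitude and high precision. The lower bound $\sqrt{kN/\log N}$ uses the absence of skip connections, and we do not know whether it holds when they are allowed. The factor $N^{o(1)}$ in Corollary 1 also remains to be determined.

## Appendix A: Elementary Gates

Since $t=\sigma(t)-\sigma(-t)$, sizes add under composition up to a constant factor, and carrying one number through one layer costs $O(1)$. In parts of bounded depth, carrying changes only constants. In deep parts we count it explicitly.

The maps $\min$, $\max$, $|\cdot|$ and $\operatorname{clip}(t)=\min\{1,\sigma(t)\}$ cost $O(1)$. By linear interpolation, any real function on $\{0,\dots,n-1\}$ is computed by one hidden layer of size $O(n)$. We call this a *direct lookup*.

**Lemma 3.** Fix $A\in\mathbb N$. For an integer $B\ge2$ and $0<\tau\le1/2$, there is a net of depth $O(1)$ and size $O(B\log B)$ that acts as follows on $y\in[0,B^A]$. It outputs $\operatorname{dist}(y,\mathbb Z)$. It also outputs numbers in $[0,1]$ that equal the binary digits of $\lfloor y\rfloor$ whenever $\operatorname{dist}(y,\mathbb Z)\ge\tau$. Its parameters are bounded by $B^{O(1)}/\tau$.

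*Proof.* The map $t\mapsto2\operatorname{dist}(Bt/2,\mathbb Z)$ on $[0,1]$ has $B$ linear pieces. As in [20], its $j$-fold iterate is $2\operatorname{dist}(B^jt/2,\mathbb Z)$. After rescaling, we obtain $\operatorname{dist}(\cdot,\mathbb Z)$ on $[-1,B^A]$ with depth $O(1)$ and size $O(B)$.

Digit $i$ of $\lfloor y\rfloor$ is $1$ exactly when the fractional part of $2^{-i-1}y$ is at least $1/2$. If $\operatorname{dist}(y,\mathbb Z)\ge\tau$, this fractional part is at distance at least $2^{-i-1}\tau$ from $\{0,1/2,1\}$. The digit then equals
$$\operatorname{clip}\Big(\frac{2^{i+1}}\tau\Big[\operatorname{dist}\big(2^{-i-1}y-\tfrac14,\mathbb Z\big)-\tfrac14\Big]\Big).\qquad\blacksquare$$

**Lemma 4.** Let $B\ge2$ and $n\ge1$ be integers, and let an upper bound $U$ for the integer input $D$ be given. Nets of depth $O(n)$, with $O(B)$ parameters per layer, compute:

(a) $\lfloor Y/D\rfloor$ and $Y\bmod D$, for integers $D\ge1$ and $0\le Y<DB^n$, producing the base-$B$ digits of the quotient one after another;

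(b) $YD$, for integers $D\ge0$ and $0\le Y<B^n$.

*Proof.* For integers, $\mathbf 1[Y\ge Z]=\sigma(Y-Z+1)-\sigma(Y-Z)$. For a bit $\beta$, we have $\beta D=\min\{D,U\beta\}$. For $i=n-1,\dots,0$, compute the bits $\beta_c=\mathbf 1[Y\ge cB^iD]$, $1\le c<B$. Their sum is the next digit. Then subtract $B^i\sum_c\beta_cD$ from $Y$. This proves (a). For (b), run (a) with divisor $1$ and accumulate $B^i\sum_c\beta_cD$. $\blacksquare$

The next lemma implements a remainder tree [21]. Fix $A$, let $q\ge2$ be an integer and put $Q=q^A$. For integers $0\le p_j<Q$, write $\langle p_1,\dots,p_u\rangle=\sum_jp_jQ^{j-1}$. This *packing* is a linear map.

**Lemma 5.** Given the input $\langle p_1,\dots,p_u\rangle$:

(a) a net of depth $O(u)$, with $O(q)$ parameters per layer, computes $\prod_jp_j$;

(b) a net of depth $O(u)$ and size $O(uq\log 2u)$ computes $(p_1,\dots,p_u)$;

(c) if all $p_j\ge1$ and an integer $0\le Y<Q^u$ is also given, a net with the bounds in (b) computes $(Y\bmod p_j)_{j\le u}$.

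*Proof.* By Lemma 4, removing the top entry and multiplying a running product by it takes $O(1)$ layers. This gives (a).

For (b), split the list into halves recursively. A list of length $n$ is split by a division by $Q^{\lfloor n/2\rfloor}$, in depth $O(n)$ with $O(q)$ parameters per layer. For (c), a node with $n$ entries also holds an integer $Y<Q^n$. For each half, it computes the product $D$ of the entries by (a), and passes on $Y\bmod D$. This preserves the required residues and has the same cost.

Level $i\le\lceil\log_2u\rceil$ has at most $2^i$ nodes, each with at most $\lceil u/2^i\rceil$ entries. It therefore has depth $O(u/2^i)$ and size $O(uq)$. Summing over the levels completes the proof. $\blacksquare$

A *packet* with amplitude $w\ge0$ and content $\beta\in\{0,1\}^n$ is the vector $(w,w\beta)$. Two exact operations are available.

**Homogenization.** Given a net $G$, carry an extra input $w\geq 0$ through all layers and replace each bias $b$ by $bw$. The new net maps $(w,wx)$ to $(w,wG(x))$, including when $w=0$. Its size grows by $O(\text{depth})$. Any computation on contents can thus be performed on packets.

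**Attenuation.** For $w'\ge0$ we have $\min\{w\beta,w'\}=\min\{w,w'\}\beta$ coordinatewise. Thus the amplitude of a packet can be lowered without changing its content.

## Appendix B: Proofs of Propositions 1 and 2

We read a Reed–Muller code along lines, as in the batch codes of [22], and route the reads through a butterfly, as in [23]. Unserved requests are retried, with all random choices fixed in advance, in the spirit of [24].

Fix an integer $m$, to be chosen from $\theta$. Constants may depend on $m$, and $N$ is large. We write $\operatorname{poly}(q)$ for $O(q^{C_0})$ with an **absolute** exponent $C_0$. We will have $q=O(N^{1/m})$, so $\operatorname{poly}(q)=O(N^\theta)$ once $m$ is large enough.

### B.1 Encoding the table

Let $b$ be the least integer with $b2^{mb}\ge2N$, and let $b_1\in(b/2,b]$ be a power of two. Choose a prime $q$ with $m2^b<q\le2m2^b$. Then
$$q^m\asymp N/\log N,\qquad N\le q^{m+1}.$$
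Identify $\mathbb F=\mathbb F_q$ with $\{0,\dots,q-1\}$.

Split $T$ into blocks of $b_1$ bits, padding with zeros. Index the blocks by $\{0,\dots,2^b-1\}^m$ and regard each block as an element of $\mathbb F$. The binary digits of an address $a$ specify a block $z(a)$ and a position in it. Tensor-product interpolation gives a polynomial $P$ over $\mathbb F$ whose values on this grid are the blocks. Its total degree is at most $m(2^b-1)\le q-2$.

A univariate polynomial of degree at most $q-2$ sums to zero over $\mathbb F$. Hence, for all $z$ and $v$,
$$P(z)=-\sum_{\lambda\in\mathbb F\setminus\{0\}}P(z+\lambda v).\tag{5}$$

We store $\ell\le N$ values of $P$ in one weight. Decreasing $\ell$ by at most a factor of two, assume $\ell=eq^i$ with integers $1\le e<q$ and $i\geq0$. Put
$$h=\lceil\log_qk\rceil+5,\qquad K=q^h\le kq^6,\qquad M=\max\{m,h+i+1\}\le3m+9.$$
Regard $P$ as a polynomial in $M$ variables, and pad $z(a)$ with zeros. Let $j=\min\{i,h\}$ and $u=q^j\le\ell$. To a point $z\in\mathbb F^M$ we assign:

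- the *word* $(z_1,\dots,z_{M-i-1},\lfloor z_{M-i}/e\rfloor)$;
- the *column* $(z_{M-i}\bmod e,z_{M-i+1},\dots,z_M)$;
- the *bucket* $(z_1,\dots,z_h)$;
- the *bank* $(z_1,\dots,z_{h-j})$;
- the *port* $(z_1,\dots,z_{h-j},z_{M-j+1},\dots,z_M)$.

The word and the column determine $z$. There are $\ell$ columns, and the number of words is at most
$$2q^M/\ell\le2q^m/\ell+2qK.\tag{6}$$
Each word lies in one bucket. Each bank has $u$ buckets and $u$ ports, and its ports partition the columns into sets of size $\ell/u$. Buckets and ports are both given by $h$ distinct coordinates of $z$. Banks and ports are needed only for Proposition 2.

All these indices, including the index of a word within its bucket and of a column within its port, are linear combinations of functions of single coordinates. They are computed in bounded depth and size $\operatorname{poly}(q)$.

### B.2 Routing packets

A *candidate* is a pair $(t,s)$ with $1\le t\le k$ and $1\le s\le q$. It has a fixed direction $v_{t,s}\in\mathbb F^M$. Its $q-1$ *probes* ask for the values of $P$ at $z(a_t)+\lambda v_{t,s}$, $\lambda\ne0$. There are at most $q^{h-3}$ probes. Give them distinct fixed origins in $\mathbb F^h$ whose first three coordinates vanish.

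A butterfly has levels $0,\dots,h$, each with node set $\mathbb F^h$. The route from an origin $o$ to a destination $\zeta$ visits $(\zeta_1,\dots,\zeta_n,o_{n+1},\dots,o_h)$ at level $n$. We use one butterfly whose destinations are buckets and one whose destinations are ports.

A node offers its packet on the outgoing edge prescribed by the content, and offers zero on the other edges. This is done by homogenization and attenuation. A node receiving offers of amplitudes $w_1,\dots,w_q$ computes the *gates*
$$w_n'=\sigma\Big(w_n-\sum_{n'\ne n}w_{n'}\Big).$$
It attenuates offer $n$ to $w_n'$ and adds the results. At most one gate is positive. Therefore each node holds either zero or an attenuated packet with unaltered content.

A destination answers with a packet of the amplitude it received. On the way back, each node sends the answer along incoming edge $n$ attenuated by $w_n'$, and the preceding nodes add what they receive. Only the edge on which a node made a nonzero offer can return anything to it. So an answer reaches only the origin that asked for it.

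If the route of a probe meets no route of another probe of positive amplitude, there is no attenuation in either direction. Both passes have bounded depth and size $k\operatorname{poly}(q)$. Amplitudes in $\{0,1\}$ remain in $\{0,1\}$.

### B.3 Choosing the directions

Consider a set of *active* requests. Call a candidate of an active request *blocked* if, in either butterfly, the route of one of its probes meets the route of another probe of an active request.

**Lemma 6.** The directions can be fixed so that, for every set of $n\ge1$ active requests and all their addresses, at most $n/\sqrt q$ of them have all their candidates blocked.

*Proof.* Choose the directions independently and uniformly in $\mathbb F^M$. Fix the active set and its addresses, and order its $nq$ candidates. Flag a candidate if one of its probes meets another of its own probes or a probe of an earlier candidate.

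Two probes can meet at level $l$ only if their origins agree after coordinate $l$. For a given probe, there are no such other probes when $l\le3$, and at most $q^{l-3}$ otherwise. Their destinations must also agree in the first $l$ coordinates. Given the earlier directions, this has probability $q^{-l}$. The same holds within one candidate, where the two points differ by $(\lambda-\lambda')v_{t,s}$.

Sum over the probes of the candidate, the levels and the two butterflies. The conditional probability of a flag is at most $2Mq^{-2}$. Hence the probability of at least $f=6Mn$ flags is at most
$$\binom{nq}{f}(2Mq^{-2})^f\le\Big(\frac{3nq}{f}\cdot\frac{2M}{q^2}\Big)^f=q^{-6Mn}.$$

Apply this to the order and to its reverse. There are at most $(kq^M)^n\le q^{2Mn}$ choices of the active set and its points $z(a_t)$, and $\sum_{n\ge1}2q^{-4Mn}<1$. So some choice of directions gives fewer than $6Mn$ flags in both orders, for all configurations.

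A blocked candidate is flagged in at least one of the two orders. Thus at most $12Mn/q$ requests have all $q$ candidates blocked. This is at most $n/\sqrt q$ for large $N$. $\blacksquare$

### B.4 From probes to requests

A *reader* takes from each probe a packet with amplitude $w$ and content $z$. It returns a packet with content $P(z)$ and amplitude $\tilde w\in[0,w]$. We require $\tilde w=w$ if, in both butterflies, the route of the probe meets no route of another probe of positive amplitude.

Suppose a reader is available. By Lemma 3 applied to $a_t+1/2$, and homogenization, convert $(w_t,w_ta_t)$ into a packet containing the digits of $a_t$. One *round* treats every request $(w,a)$ as follows.

1. Create all its probes with amplitude $w$ and pass them to the reader.
2. For each candidate $s$, with returned amplitudes $\tilde w_\lambda$, put
$$\alpha_s=\sigma\Big(w-\sum_\lambda(w-\tilde w_\lambda)\Big)\le\min_\lambda\tilde w_\lambda .$$
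Attenuate the answers and a copy of the request to $\alpha_s$. By (5), $T(a)$ is a function of the integer sum of the answers and of the position within the block. A homogenized direct lookup of size $O(q^3)$ gives $\alpha_sT(a)$.
3. Put $w^*=\min\{w,\sum_s\alpha_s\}$. Add $\min\{w,\sum_s\alpha_sT(a)\}=w^*T(a)$ to the output. Attenuate the request to $w-w^*$.

Take the active requests to be those of positive amplitude. A request with an unblocked candidate has $w^*=w$ and becomes inactive. By Lemma 6 and $k\le q^M$, no active request remains after $2M+1$ rounds. The accumulated outputs are then exactly $w_tT(a_t)$.

We have used $O(1)$ readers, together with parts of bounded depth and size $k\operatorname{poly}(q)$. If the initial amplitudes and those returned by the readers lie in $\{0,1\}$, then all amplitudes do. It remains to build the readers and to carry the other data past them.

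### B.5 Proof of Proposition 1

Take $\ell\asymp L$, with $\ell=1$ if $L=1$. Store each word as the integer whose base-$q$ digits are its values of $P$, with zeros in unused columns. Route the probes to their buckets.

A bucket finds the requested word by a direct lookup. Lemma 4(a) produces its digits $X_{c'}$ one at a time. Accumulating $\sigma(X_{c'}-q|c-c'|)$ selects the requested column $c$. Convert the result to binary, homogenize the whole computation, and send the answer back. This is a reader for arbitrary amplitudes, of depth $O(\ell)$.

By (6), the lookups have total size $O(q^m/\ell+qK)$. The extractions, and carrying all other data past them, cost $k\ell\operatorname{poly}(q)$. Since $q^m\asymp N/\log N$, the size bound follows. For $\ell=1$, every constant used is at most $N^{O(1)}$. $\blacksquare$

### B.6 Proof of Proposition 2

Now all amplitudes are $0$ or $1$. Numbers in a known interval $[0,U]$ can therefore be attached to packets, using $\min\{\cdot,Uw'\}$ in place of attenuation.

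Fix an integer $2\le B\le q$ and put $\Delta=\ell\log q/\log B\ge\ell$. Assign the first $\ell$ primes $p_c>q$ to the columns. They are smaller than $Q=q^A$ for a constant $A$. Let $\Pi=\prod_cp_c$. By the Chinese remainder theorem, choose integers $E_c,X_\omega\in[0,\Pi)$ such that
$$E_c\equiv\mathbf 1[c=c']\pmod{p_{c'}},\qquad X_\omega\equiv P(z)\pmod{p_c}$$
whenever $z$ has word $\omega$ and column $c$. Residue encodings of a database are also used in private information retrieval [25].

The reader has four steps.

*Step 1.* Route the probes to their ports. A port holding a probe with column $c$ finds $p_c$ and $E_c$ by direct lookup and returns $E_c$. An idle port takes the prime of its first column. The lookups have total size $O(K\ell/u)=O(\ell+qK)$, because either $u=K$ or $\ell/u<q$.

*Step 2.* Each probe that received an answer travels to its bucket with $E_c$ attached, and the bucket acknowledges it. A bucket holding a probe with word $\omega$ computes
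$$E_cX_\omega=\sum_{\omega'}X_{\omega'}\,\sigma\big(E_c-\Pi|\omega-\omega'|\big).$$
Here the sum runs over the words of that bucket, numbered by integers. An idle bucket outputs zero. This costs $O(1)$ parameters per word.

*Step 3.* Each bank adds the outputs of its buckets and obtains an integer $Y<u\Pi^2\le Q^{3\ell}$. The probes contributing to $Y$ occupy distinct ports of this bank, so their columns are distinct. Consequently, for each of them,
$$Y\bmod p_c=P(z).\tag{7}$$
The bank packs the $u$ primes held by its ports and computes their product $D$ by Lemma 5(a). It reduces $Y$ modulo $D$ by Lemma 4(a) in base $B$, with depth $O(\Delta)$ and size $O(B\Delta)$. Since $D<Q^u$, Lemma 5(c) then gives the $u$ residues.

There are $K/u$ banks. If $u=K$, there is only one long division. Otherwise $\ell/u<q$, and the long divisions together cost $K\operatorname{poly}(q)$. So this step has depth $O(\Delta)$ and size $O(B\Delta)+k\operatorname{poly}(q)$.

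*Step 4.* Each port returns its residue through the gates of Step 1. A probe accepts it, and converts it to binary, only if it was acknowledged in Step 2. By (7), this defines a reader.

Only Step 3 is deep. The other data needed after it are the gates, acknowledgements, requests and accumulated outputs. They form $V$ bits, where after padding $K\le V\le k\operatorname{poly}(q)$.

Before Step 3, pack these bits into lists of length $\min\{\ell,V\}$. There are at most $1+V/\ell$ lists, so carrying them costs $O(\Delta+V\log q)$. After Step 3, pack the $K$ residues into lists of the same length. Then unpack all lists simultaneously by Lemma 5(b), in depth $O(\ell)$ and size $O(Vq\log N)$.

The complete net therefore has depth $O(\Delta)$ and size
$$O\Big(\frac N{\ell\log N}+B\Delta+kN^\theta\Big).\tag{8}$$
Choose $B=\min\{q,\lceil2\sqrt N/L\rceil\}$. Then $\log B\asymp\log(2N/L^2)$, and $L\log B\gtrsim\log q$. We can thus take $\ell\asymp L\log B/\log q$, which gives $\Delta\asymp L$. The first term of (8) is $O(\Phi_L(N))$. The second is $O(\sqrt N)$, which is also $O(\Phi_L(N))$. $\blacksquare$

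## Appendix C: Upper Bounds in Theorems 1 and 2

We use a multiscale version of the classical quantization of Taylor coefficients [6]. For $\nu\in\{0,\dots,2^j\}^d$, let
$$U_{j,\nu}=\{x\in\mathbb I^d:\|2^jx-\nu\|_\infty\le1\}.$$
Note that $U_{j,\nu}\subset U_{j-1,\lfloor\nu/2\rfloor}$.

**Lemma 7.** For $g\in\mathrm{Lip}^r$ there are integers $c_{j,\nu,\alpha}$, bounded in terms of $d$ and $r$, with the following property. For all $J$, all $\nu\in\{0,\dots,2^J\}^d$ and all $x\in U_{J,\nu}$,
$$\Big|g(x)-\sum_{j=0}^J2^{-jr}\sum_{|\alpha|\le s}c_{j,\nu_j,\alpha}(2^jx-\nu_j)^\alpha\Big|\le C2^{-Jr},\qquad \nu_j=\lfloor2^{j-J}\nu\rfloor.\tag{9}$$

*Proof.* Let $T_{j,\nu}$ be the degree-$s$ Taylor polynomial of $g$ at $2^{-j}\nu$. Start with $G_{-1,\cdot}=0$. Expand $2^{jr}(T_{j,\nu}-G_{j-1,\lfloor\nu/2\rfloor})$ in powers of $2^jx-\nu$, and round its coefficients to the nearest integers $c_{j,\nu,\alpha}$. Put
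$$G_{j,\nu}=G_{j-1,\lfloor\nu/2\rfloor}+2^{-jr}\sum_\alpha c_{j,\nu,\alpha}(2^jx-\nu)^\alpha.$$
On $U_{j,\nu}$, both $|G_{j,\nu}-T_{j,\nu}|$ and $|T_{j,\nu}-g|$ are $O(2^{-jr})$. This gives (9).

By the inclusion above, the expanded polynomial is $O(1)$ on $U_{j,\nu}$. In the variable $2^jx-\nu$, this set contains a unit cube with a vertex at the origin. Equivalence of norms on polynomials of degree at most $s$ bounds the coefficients. $\blacksquare$

Choose $J$ with $2^{Jd}\asymp N$ such that the right side of (9) is at most $\varepsilon/8$. Shift the coefficients with $j\le J$ to be nonnegative and write them in binary. They fit into a table $T$ of length between $N$ and $CN$. Reserve two entries, $T(0)=0$ and $T(1)=1$.

Evaluating (9) requires $O(\log N)$ entries. With lexicographic storage at each level, their addresses are affine functions of the binary digits of $\nu$. All coordinates of $2^jx-\nu_j$ lie in $[-1,1]$, and $\sum_j2^{-jr}<\infty$. So, given $x$, the digits of $\nu$ and these entries, Lemma 1 yields an *evaluator* of bounded depth and size $O(N^\theta)$ that approximates $g(x)$ within $\varepsilon/4$.

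Below we use Propositions 1 and 2 with $O(k\log N)$ requests and exponent $\theta/2$. We use Lemma 3 with $B=\lceil N^{\theta/2}\rceil$.

**Proof of (2).** We use shifted grids, a device related to that of [9]. Put $\tau=1/(6d+6)$ and $\xi_e=(e+\frac12)/(d+1)$ for $0\le e\le d$. For $x\in\mathbb I^d$, define
$$\delta_e=\min_{i\le d}\operatorname{dist}(2^Jx^{(i)}+\xi_e,\mathbb Z),\qquad w_e=\operatorname{clip}(\delta_e/\tau-1),\qquad \chi_e=\operatorname{clip}(\delta_e/\tau-2).$$
For each coordinate, at most one shift gives a distance below $3\tau$. Hence some $\chi_e$ equals $1$. Also, $\chi_e>0$ implies $w_e=1$.

Let $\nu=\lfloor2^Jx+\xi_e\rfloor$ coordinatewise, so that $x\in U_{J,\nu}$. Lemma 3 gives numbers $\beta\in[0,1]$ that are the digits of $\nu$ whenever $w_e>0$. Thus $\min\{\beta,w_e\}$ is always $w_e$ times the true digit. Linear combinations give exact requests $(w_e,w_ea)$ for all required addresses $a$.

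Send the requests of all $k$ positions and all shifts to one net from Proposition 1, with depth parameter $L'$. Carry the inputs, digits and $\chi_e$ alongside it, at cost $O(kL'\log N)$. Let $V_e$ be the output of the evaluator for shift $e$. If $\chi_e>0$, then $|V_e-g(x)|\le\varepsilon/4$. At each position, output
$$\max_{0\le e\le d}\min\{V_e,\,4\chi_e-2\}.$$
Since $|g|\le1$, every term is at most $g(x)+\varepsilon$. A term with $\chi_e=1$ is at least $g(x)-\varepsilon$. This proves (1) for $p=\infty$, with
$$\text{depth}\le C_1L',\qquad\text{size}\le C\Big(\frac N{L'\log N}+kL'N^\theta\Big).\tag{10}$$
For $L'=1$, the parameters are bounded by $N^{O(1)}$. Taking $L'=\min\{\lfloor L/C_1\rfloor,\lceil\sqrt{N/k}\rceil\}$ gives (2). $\blacksquare$

**Proof of the upper bound in (4).** Let $\mu$ be the probability measure. Choose $J'\ge J$, with $J'=O(\log N)$, such that moving each coordinate by at most $2^{-J'}$ changes $g$ by at most $\varepsilon/4$.

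For all but countably many $\xi\in(0,1)$, $\mu$-almost surely none of the numbers $2^{J'}x_t^{(i)}+\xi$ is an integer. Fix such a $\xi$. For small enough $\tau$, all these numbers are at distance at least $\tau$ from $\mathbb Z$, outside a set of measure at most $(\varepsilon/4)^p$. The size in Lemma 3 does not depend on $\tau$.

Off this set, Lemma 3 computes the digits of $\tilde x_t=2^{-J'}\lfloor2^{J'}x_t+\xi\rfloor\in\mathbb I^d$. They include the digits of $\nu=\lfloor2^J\tilde x_t\rfloor$. Send the required addresses to the net of Proposition 2. Also send each digit of $\tilde x_t$ as a request with address $0$ or $1$. These digits come back unchanged, so nothing has to be carried alongside the deep net.

Apply the evaluators at $\tilde x_t$ and truncate to $[-1,1]$. The error is at most $\varepsilon/2$ off the exceptional set and at most $2$ on it. This proves (1). The depth parameter $\min\{\lfloor L/C_1\rfloor,\lfloor\sqrt N\rfloor\}$, with a suitable constant $C_1$, gives the stated depth and size. $\blacksquare$

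## Appendix D: Lower Bounds in Theorems 1 and 2

All bounds use one family of functions. Fix a smooth $g_0\in\frac12\mathrm{Lip}^r$ that vanishes for $x^{(1)}\le1/2$ and equals $\kappa_0(x^{(1)})^2$ for $x^{(1)}\ge3/4$, where $\kappa_0>0$.

Place a maximal grid of cubes of side $C\varepsilon^{1/r}$ in $[0,1/2]^d$. It has $n\asymp N$ cubes. In each cube, place a rescaled copy of a fixed smooth bump that equals $H=20\cdot8^d\varepsilon$ on the concentric cube of half the side. These plateaus have total volume at least $8^{-d}$. For $\eta\in\{\pm1\}^n$, let $g_\eta$ be $g_0$ plus the bumps with signs $\eta$. If $C$ is large and $\varepsilon$ is small, then $g_\eta\in\mathrm{Lip}^r$.

Let $W=S_k^p(\varepsilon,L)$, and choose a net satisfying (1) for each $g_\eta$. Delete neurons with no nonzero outgoing weight, so that at most $W$ hidden neurons remain. No output can be constant, so $W\ge k$. Let $L'\le L$ be the largest depth of these nets.

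**Storage.** The following averaging argument is of the type used in [11]. By Fubini's theorem, we can fix $x_2,\dots,x_k$ so that the first output approximates $g_\eta$ within $\varepsilon$ in $L^1(\mathbb I^d)$. This does not increase the size. The resulting scalar net has the wrong sign on plateau volume at most $\varepsilon/H$, which is at most $1/20$ of the total.

Choose one point in each plateau, all with the same offset. By averaging, there is an offset for which the mean number of wrong signs, over all $\eta$, is at most $n/20$. At least half of the $\eta$ then have at most $n/10$ wrong signs. A Hamming ball of radius $n/10$ has at most $2^{n/2}$ elements. So the nets produce at least $2^{n/2-1}$ sign patterns on these $n$ points.

There are $2^{O(W\log 2W)}$ possible architectures. Let $V$ be the largest of their VC dimensions. If $V\le n/20$, Sauer's lemma bounds the number of patterns of each by $2^{0.3n}$, and hence $n\lesssim W\log2W$. Otherwise $n<20V$. In both cases, Lemma 2 gives
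$$N\lesssim W\min\{L'\log2W,\ W\}.\tag{11}$$
Either $W\ge N$ or $\log2W\lesssim\log N$. Thus $W\gtrsim N/(L\log N)+\sqrt N+k$. This proves the lower bound in (4) and the first term of (3).

**Width.** Now let $p=\infty$. Restrict each net to inputs $x_t=(y_t,0,\dots,0)$ with $y\in[3/4,1]^k$. There it approximates $(\kappa_0y_t^2)_{t\le k}$ uniformly.

Suppose a hidden layer has fewer than $k$ neurons. By the Borsuk–Ulam theorem, two antipodal points on the boundary of this cube have the same image in that layer; compare the obstructions for autoencoders in [26]. The two outputs agree, whereas the targets differ by $7\kappa_0/16$ in some coordinate. This is impossible for small $\varepsilon$.

So every hidden layer has at least $k$ neurons, each with a nonzero outgoing weight. It follows that $L'\le W/k$. Substituting this in (11) gives $W\gtrsim\sqrt{kN/\log N}$.

**Arithmetic.** Let $L<\infty$. We extend the linear-region count of [27] to $k$ dimensions. At most $W$ affine functions on $\mathbb R^k$ have at most $\sum_{i\le k}\binom Wi\le(3W/k)^k$ activation patterns. Proceeding layer by layer, $[3/4,1]^k$ splits into at most $(3W/k)^{kL}$ convex sets on which the net is affine.

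If $y$ and $y'$ lie in one such set, the second difference at their midpoint gives $\kappa_0(y_t-y_t')^2/2\le4\varepsilon$ for every $t$. Each set therefore has volume at most $(8\varepsilon/\kappa_0)^{k/2}$. Hence
$$4^{-k}\le(3W/k)^{kL}(8\varepsilon/\kappa_0)^{k/2},$$
which gives $W\gtrsim k\varepsilon^{-1/(2L)}$. For $L=\infty$ this term is just $k$. This completes the proof of (3). $\blacksquare$

## Appendix E: Proof of Theorem 3

Put $\varepsilon=N^{-r/d}$, so that $\varepsilon^2=N/n$, and take $\theta=\gamma/2$.

**Approximation.** At each stage, and for each $g_i/c_0$, apply (10) with $L'=1$ to all its occurrences. Rescale the outputs and clip them to $[0,1]$. Selecting the input coordinates costs $O(k)$. The $g_i$ are Lipschitz and the number of stages is bounded. So we obtain $h^{J'}$ with uniform error $O(\varepsilon)$, in bounded depth and size $O(N/\log N)$.

Mean pooling is linear. For max pooling of $y\in[0,1]^k$, let $B=\lceil N^\theta\rceil$ and
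$$Z=\sum_{j=0}^{B-1}\min\Big\{\frac1B,\ \sum_t\sigma\big(y_t-j/B\big)\Big\}.$$
Then $\max_ty_t\le Z\le\max_ty_t+1/B$. The numbers $y_t'=\sigma(B(y_t-Z)+1)$ lie in $[0,1]$, and
$$\max_ty_t=Z+\big(\max_ty_t'-1\big)/B.$$
A bounded number of iterations gives accuracy $\varepsilon$, with size $O(kB)=O(N/\log N)$. All parameters are bounded by $N^{O(1)}$. For suitable $L$ and $C_1$, some $f^\circ\in\mathcal H_{L,W,R}$ therefore satisfies $\|f^\circ-f_\rho\|_\infty\lesssim\varepsilon$.

**Capacity.** After deleting unused neurons, there are at most $(W+D)^{O(W)}$ architectures. Since the depth is bounded, the output of each is $((W+D)R)^{O(1)}$-Lipschitz in its parameters. The class is compact, so $\hat f$ exists. Since $D\le k\le N$, the class has a $1/n$-net in the uniform norm whose cardinality has logarithm $O(W\log n)=O(N)$.

**Estimation.** For $f$ in the class, let $Z_f=(f(x)-y)^2-(f_\rho(x)-y)^2$, and let $\bar Z_f$ be its sample mean. Then
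$$|Z_f|\le4,\qquad \mathbb EZ_f=\mathcal E(f)-\mathcal E(f_\rho),\qquad \mathbb EZ_f^2\le16\,\mathbb EZ_f .$$
Apply Bernstein's inequality on the net, and use that $Z_f$ is $4$-Lipschitz in $f$. With probability at least $1-\delta$, every $f$ in the class satisfies
$$|\bar Z_f-\mathbb EZ_f|\le\tfrac12\mathbb EZ_f+C\,\frac{N+\log(2/\delta)}n .$$
Since $\bar Z_{\hat f}\le\bar Z_{f^\circ}$, it follows that
$$\mathcal E(\hat f)-\mathcal E(f_\rho)\le3\|f^\circ-f_\rho\|_\infty^2+4C\,\frac{N+\log(2/\delta)}n\lesssim n^{-\frac{2r}{2r+d}}\log\frac2\delta .\qquad\blacksquare$$
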